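# Non-computable limits of steepest descent on a convex polyhedral function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask where non-smooth steepest descent ends up when its iterates converge, but the limit need not be critical. We construct a single coercive convex polyhedral function on $\mathbb R^{11}$, with rational coefficients and minimum $0$, whose limit values from rational starting points are exactly the non-negative upper semicomputable reals. This holds for Armijo backtracking with or without stepsize memory. It follows that the limit may be non-computable, that convergence may obey no computable rate on an open set of starting points, and that criticality of the limit is a $\Pi^0_2$-complete problem. A function on $\mathbb R^{13}$ has the same limit values under exact linesearch.

**Key words:** Non-smooth optimization, steepest descent, backtracking, Kurdyka-Łojasiewicz inequality, non-critical limit, semicomputable real, undecidability.

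## 1 Introduction

Steepest descent with a linesearch may converge to a non-optimal point of a non-smooth convex function, see Wolfe [14] and [7]. Noll [10] separates two ingredients of convergence. The strong Kurdyka-Łojasiewicz inequality gives the iterates a limit $x^*$, and this limit is critical if $f$ belongs to the class $\mathscr S$ of functions with a strict standard model. For tame $f\notin\mathscr S$ the limit still exists, but the theory does not locate it [10, Remark 9].

Here we ask which values $f(x^*)$ can occur, and whether one can tell from the data if $x^*$ is critical. We do this in the simplest setting, where $f$ is the maximum of finitely many rational affine functions. A minimizer can then be found by linear programming, and every iterate from a rational starting point can be computed exactly. Hence $f(x^*)$ is the infimum of a computable sequence of rationals. We prove that apart from $f(x^*)\geq\min f$ *there is no other restriction*, and that one function realizes all these values. For this function, no algorithmically verifiable condition describes the starting points from which the method succeeds, and none describes those from which it fails.

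The work of Asl and Overton [2] is closest to ours on the optimization side. For the function $a|x_1|+x_2+\dots+x_n$ they give explicit parameter ranges in which the gradient method with Armijo-Wolfe steps fails or succeeds. Their example, like those of [7, 14] and [10, section 13], rests on a zigzag across a ridge. We show that such a zigzag can carry out an arbitrary computation.

Simulating machines by dynamical systems is an established technique. Blondel *et al.* [3] obtain undecidability for general piecewise affine maps, and Asarin and Maler [1] compute with trajectories which switch infinitely often in finite time. From this literature we borrow the storage of integers as exponents and the shrinking of scales. Welper [13] makes gradient descent, also with a linesearch, trace a Turing machine on a purpose-built loss function, with no convexity requirement. Boche *et al.* [4] prove non-effective convergence of block Gauss-Seidel methods for computable functions which are convex in each variable. Our difficulty is that one convex function with finitely many pieces must supply every direction and every stepsize. The form of our main statement follows the description of entropies of shifts of finite type by Hochman and Meyerovitch [8].

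Sections 2 and 3 recall the algorithm and some computability theory. Section 4 introduces an auxiliary machine, which is programmed in section 5 and converted into a convex function in section 6. The main theorem is proved in section 7, and its consequences are drawn in section 8. Section 9 treats exact linesearch.

## 2 Steepest descent with backtracking

We call a function *rational polyhedral* if it is the maximum of finitely many affine functions with rational coefficients. In particular it is convex.

Rational parameters $0<\theta<1$ and $0<\gamma<\Gamma<1$ are fixed throughout. We also admit safeguards $\underline t\le 1\le\bar t$, each of which is either an integer power of $\theta$ or void ($\underline t=0$, $\bar t=\infty$).

---

**Algorithm 1.** Steepest descent with backtracking.

1. **Initialize.** Given $x^1$, put $j=1$ and $t_1^\sharp=1$.
2. **Direction.** Let $g_j$ be the element of least norm in $\partial f(x^j)$. Stop if $g_j=0$.
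3. **Backtracking.** Let $t_j$ be the first $t$ among $t_j^\sharp,\theta t_j^\sharp,\theta^2t_j^\sharp,\dots$ with
$$\rho_j(t):=\frac{f(x^j)-f(x^j-tg_j)}{t\|g_j\|^2}\ge\gamma .$$
Put $x^{j+1}=x^j-t_jg_j$.
4. **Memory.** Put $t^\sharp_{j+1}=t_j/\theta$ if $\rho_j(t_j)\ge\Gamma$, and $t^\sharp_{j+1}=t_j$ otherwise. Project $t^\sharp_{j+1}$ onto $[\underline t,\bar t]$, increase $j$, and return to step 2.

---

This is Algorithm 2 of [10] with the standard model, the euclidean norm, and the fixed backtracking factor $\theta$. Void safeguards give full stepsize memory, while $\underline t=\bar t=1$ gives the textbook Armijo rule. If the algorithm stops, we continue the sequence $x^j$ as a constant.

## 3 Semicomputable numbers

A real number is *upper semicomputable* if it is the infimum of a computable sequence of rationals, and *lower semicomputable* if its negative is upper semicomputable. Such numbers need not be computable [12]. Chaitin's halting probability $\Omega$ is a lower semicomputable example [6].

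**Proposition 1.** *Let $f$ be rational polyhedral and bounded below. Then the iterates of algorithm 1 have finite length and converge to a point $x^*$. If $x^1$ is rational, then $f(x^*)$ is upper semicomputable.*

**Proof:** Backtracking terminates because $f'(x^j;-g_j)=-\|g_j\|^2$. Only finitely many sets occur as $\partial f(x)$, so the non-zero $g_j$ satisfy $\|g_j\|\ge c$ for some $c>0$. Hence $\gamma c\|x^{j+1}-x^j\|\le f(x^j)-f(x^{j+1})$, which gives finite length. The point of least norm in a rational polytope is rational and computable. For rational $x^1$, the values $f(x^j)$ therefore form a computable non-increasing sequence of rationals. □

Let $\beta_e$ be the supremum of $0$ and of the rationals in $[0,1]$ printed by the $e$-th Turing machine. The $\beta_e$ are exactly the lower semicomputable numbers in $[0,1]$.

A *counter program* is a finite program acting on non-negative integer counters. Its commands increment a counter, decrement a positive counter, or branch according to whether a counter is zero. By Minsky's theorem [9, chapter 14], every Turing machine can be simulated step by step by a program with two counters, whose initial contents $(\nu,0)$ are computable from the input. We add two commands NEXT and EMIT, which serve as signals and leave the counters unchanged.

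**Lemma 1.** *There exist a two-counter program $U$ and a computable function $\nu$ with the following property. Started at $(\nu(e),0)$, the program runs forever, and*
$$\sum\theta^{m}=\beta_e. \tag{1}$$
*The sum is over all executions of EMIT, and $m$ is the number of NEXT commands executed before the EMIT in question.*

**Proof:** Let $\beta_{e,m}$ be defined like $\beta_e$, but using only the first $m$ steps of machine $e$. Put $S=0$, and proceed in stages $m=0,1,2,\dots$. In stage $m$, as long as $S+\theta^m\le\beta_{e,m}$, signal EMIT and add $\theta^m$ to $S$. Then signal NEXT. After stage $m$ we have $\beta_{e,m}-\theta^m<S\le\beta_{e,m}$, so $S\to\beta_e$. Implement this procedure by a Turing machine with input $e$ and two states reserved for the signals, and apply Minsky's theorem. □

## 4 Bidding machines

We now introduce a machine whose instructions compete with each other like the branches of a max-function.

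**Definition 1.** *A bidding machine has registers $y\in\mathbb R^p$, finitely many states including an initial state $q_{\rm in}$, positive constants $\delta,\mu,B$, and finitely many instructions. An instruction $I$ consists of*

- *a source state and a target state;*
- *a factor $\lambda_I\in\{\theta,1,\theta^{-1}\}$, a rational duration $\omega_I>0$, and a rational bid $b_I\ge0$;*
- *a potential $H_I(y)$, which is a sum of terms $cy_i$ with $c\in\mathbb Q$, or $c|y_i|$ with $0<c\in\mathbb Q$, with at most one term for each register.*

A *configuration* $(q,t,y)$ consists of a state $q$, a *scale* $t>0$, and the register contents. An *execution* of an instruction $I$ with source $q$ takes the time $\omega_It$. It leads to the target state of $I$ and to the scale $\lambda_It$. Registers absent from $H_I$ stay unchanged. A register which occurs in $H_I$ is replaced by
$$y_i-c\,\omega_It\quad\text{for a term }cy_i,\qquad \operatorname{sign}(y_i)\,[\,|y_i|-c\,\omega_It\,]_+\quad\text{for a term }c|y_i|,$$
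plus an arbitrary error of modulus at most $\delta t$.

**Definition 2.** *An instruction $I$ wins at $(q,t,y)$ if its source is $q$ and*

$(W_1)$ $\;b_It+H_I(y)\ge b_Jt+H_J(y)+\mu t$ *for every other instruction $J$ with source $q$,*

$(W_2)$ $\;H_I(y)\ge H_J(y)-Bt$ *for every instruction $J$ of the machine.*

Axiom $(W_2)$ is imposed by convexity. Every branch of a convex max-function competes at every point, so a register which is large compared with $t$ could activate an unrelated instruction.

**Definition 3.** *An infinite sequence $I_1,I_2,\dots$ is a Zeno itinerary for $y$ if the following holds when these instructions are executed successively from $(q_{\rm in},1,y)$, whatever the errors. Each instruction wins at the configuration where it is executed. All scales are at most $1$. The registers stay in $[-3,3]$ and tend to $0$. The total time $\tau$ is finite.*

The scales and the total time depend only on the sequence of instructions.

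## 5 Prescribing the total time

By a *box* we mean a product of non-empty bounded open intervals with rational endpoints.

**Proposition 2.** *There exist a bidding machine with six registers, rationals $\tau_0,C>0$, and boxes $D_e\subset\mathbb R^6$ computable from $e$, such that all $y\in D_e$ have a common Zeno itinerary of total time $\tau_0+C\beta_e$.*

**Proof:** 1) Call the registers $u_1,u_2,u_3,w_1,w_2,w_3$, and put
$$\epsilon=\frac{1-\theta}{20},\qquad \mu=\epsilon,\qquad \delta=\frac{\epsilon\,\theta(1-\theta)}4 .$$
We say that a configuration *encodes* the non-negative integers $(k;n_1,n_2,n_3)$ if its scale is $T=\theta^k$ and
$$|2u_i-\theta^{n_i}T|\le\epsilon\,\theta^{n_i}T,\qquad |w_i|\le\epsilon T,\qquad i=1,2,3. \tag{2}$$
We call $k$ the depth and the $n_i$ the counters. The box $D_e$ is given by (2) with strict inequalities and $(k;n_1,n_2,n_3)=(0;\nu(e),0,0)$.

The machine is assembled from routines which lead from one encoding configuration to another. Each occurrence of a routine has its own states, except that its exit is the entry of the next routine. We check $(W_1)$ as we go along, and $(W_2)$ in part 4).

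2) The first routine increments $n_i$ when $\sigma=\theta$, and decrements a positive $n_i$ when $\sigma=\theta^{-1}$. It lowers the scale to the size of $u_i$, rewrites $u_i$, and returns. Meanwhile $w_i$ is kept large, which will secure $(W_2)$.

| name | states | $\lambda$ | $\omega$ | $b$ | $H$ |
|---|---|---|---|---|---|
| load | $q\to q_1$ | $1$ | $1$ | $0$ | $-2w_i$ |
| dive | $q_1\to q_1$ | $\theta$ | $1-\theta$ | $(1+\theta)/4$ | $w_i$ |
| erase | $q_1\to q_2$ | $1$ | $1$ | $0$ | $w_i+\lvert u_i\rvert$ |
| write | $q_2\to q_3$ | $1$ | $1$ | $0$ | $w_i-\sigma u_i/2$ |
| climb | $q_3\to q_3$ | $\theta^{-1}$ | $\theta^{-1}-1$ | $0$ | $w_i$ |
| leave | $q_3\to q'$ | $1$ | $1$ | $5\epsilon$ | $\lvert w_i\rvert/2$ |

Put $\eta=\theta^{n_i}T$. The intended course is to load, dive until $t=\eta$, erase, write, climb until $t=T$, and leave.

Starting from $w_i=0$ and without errors, $w_i$ would equal $T+t$ in state $q_1$, $T$ in state $q_2$, and $T-t$ in state $q_3$. The scales used before leaving add up to at most $4T/(1-\theta)$. By (2) and the choice of $\delta$, the true $w_i$ is therefore within $2\epsilon T$ of these values.

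In state $q_1$, axiom $(W_1)$ compares $(1+\theta)t/4$ with $|u_i|$. If $t>\eta$, then $|u_i|\le(\theta+\epsilon)t/2$, and dive leads by at least $4\epsilon t$. If $t=\eta$, then $|u_i|\ge(1-\epsilon)t/2$, and erase leads by at least $4\epsilon t$.

In state $q_3$ it compares $w_i-|w_i|/2$ with $5\epsilon t$. If $t<T$, then $t\le\theta T$ and $w_i\ge18\epsilon T$, so climb leads by at least $4\epsilon t$. If $t=T$, then $|w_i|\le2\epsilon T$, so leave leads by at least $4\epsilon t$. Thus $(W_1)$ holds along the intended course.

After erase we have $|u_i|\le\delta\eta$. After write we have $|2u_i-\sigma\eta|\le4\delta\eta\le\epsilon\sigma\eta$. After leave we have
$$|w_i|\le\delta T\le\epsilon\theta T. \tag{3}$$
So (2) holds for the new counters. The time spent between load and leave equals the error-free decrease of $w_i$, which is $2T$. The routine therefore takes the time $4T$, whatever the value of $n_i$.

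3) The next routine tests whether $n_i=0$.

| name | states | $\lambda$ | $\omega$ | $b$ | $H$ |
|---|---|---|---|---|---|
| positive | $q\to q'$ | $1$ | $4$ | $(1+\theta)/4$ | $0$ |
| zero | $q\to q_1$ | $1$ | $3$ | $0$ | $\lvert u_i\rvert$ |
| restore | $q_1\to q''$ | $1$ | $1$ | $0$ | $-u_i/2$ |

The comparison is the one between dive and erase. Hence the routine exits at $q''$ if $n_i=0$, and at $q'$ otherwise. It preserves (2) and takes the time $4T$.

We need three more operations.

- WAIT$(\omega)$ is one instruction with $\lambda=1$, $b=0$, $H=0$ and duration $\omega$.
- DOWN increments all three counters, and then executes an instruction with $\lambda=\theta$, $\omega=1$, $b=0$, $H=0$. By (2) and (3), its net effect is to increase $k$ by one and keep the counters. It takes the time $13\theta^k$.
- UP, used only for $k\geq1$, executes an instruction with $\lambda=\theta^{-1}$, $\omega=1$, $b=0$, $H=0$, and then decrements all three counters. Its net effect is to decrease $k$ by one and keep the counters. It takes the time $\theta^k+12\theta^{k-1}$.

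4) Let us check $(W_2)$. In this part the implied constants depend only on $\theta$. If an instruction is executed at the scale $t=T$ of its routine, then all registers are $O(t)$, and so are all potentials.

Otherwise it is a dive, erase, write or climb for some index $i$. Then
$$|u_i|\le t/\theta,\qquad |w_i-T|\le t+T/10,\qquad w_i\ge-T/10,$$
and its potential is $w_i+O(t)$. For $i'\ne i$ we have $0\le u_{i'}\le(1+\epsilon)T/2$ and $|w_{i'}|\le\epsilon T$. Inspecting the two tables, we see that every potential of the machine is either $w_i+O(t)$ or at most $\frac35T+O(t)$. Since $w_i\ge\frac9{10}T-t$, axiom $(W_2)$ holds with a constant $B$ depending only on $\theta$.

5) Put
$$\tau_0=\frac{21}{1-\theta},\qquad A=\frac{12+9\theta}{1-\theta},\qquad C=A+\tau_0+4 .$$
We let the program $U$ of Lemma 1 act on $n_1,n_2$, and replace each of its commands by a block.

- *Increment, decrement or test:* perform it, increment $n_3$, and go DOWN. For a test, the last two operations are appended to both branches.
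- *NEXT:* WAIT$(8)$, and go DOWN.
- *EMIT:* WAIT$(A+\tau_0)$. Then, as long as a test shows $n_3>0$, decrement $n_3$ and go UP.

Let $m$ be the number of NEXT blocks executed so far. Then $k=m+n_3$ between blocks, and also between passes of the EMIT loop. In particular $k$ never becomes negative, and an EMIT block ends at depth $m$.

Between blocks, consider the quantity
$$\Phi=\text{elapsed time}+\tau_0\theta^k,$$
which starts at $\tau_0$. A block of the first two kinds takes the time $21\theta^k$ and increases $k$ by one, so it preserves $\Phi$. A pass of the EMIT loop from depth $k$ to depth $k-1$ takes the time $9\theta^k+12\theta^{k-1}=A(\theta^{k-1}-\theta^k)$. An EMIT block entered at depth $k$ therefore increases $\Phi$ by
$$(A+\tau_0)\theta^k+A(\theta^m-\theta^k)+4\theta^m+\tau_0(\theta^m-\theta^k)=C\theta^m .$$

By (1), $\Phi\to\tau_0+C\beta_e$, so the total time is finite. Each routine at depth $k$ takes at least the time $\theta^k$, hence $k\to\infty$, and the total time equals $\tau_0+C\beta_e$. During a routine at depth $k$ all registers are bounded by $3\theta^k$. Finally, the sequence of instructions depends only on $e$. □

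## 6 From machines to convex functions

We now turn the scale of the machine into the stepsize of a descent method. Four variables $z$ hold the state, and a variable $s$ records the elapsed time.

**Proposition 3.** *Let a bidding machine with $p$ registers and a number $0<\Gamma'<1$ be given. There exist an integer $N\geq1$, rationals $M,r>0$, a box $Z\subset\mathbb R^4$, and a rational polyhedral function*
$$F(v,s)=Ms+F_0(v),\qquad v=(z,Y)\in\mathbb R^4\times\mathbb R^p,\qquad F_0(0)=0,$$
*with the following property.*

*Let $y$ have a Zeno itinerary $I_1,I_2,\dots$ of total time $\tau$. Form the sequence $t_1,t_2,\dots$ by listing the scale of $I_1$ exactly $N\omega_{I_1}$ times, then that of $I_2$ exactly $N\omega_{I_2}$ times, and so on. Let $x^1\in Z\times\{Ny\}\times\mathbb R$, and define $x^j=(v^j,s^j)$ by $x^{j+1}=x^j-t_jg_j$ with arbitrary $g_j\in\partial F(x^j)$. Then*

(a) $F(x^j-t_jg_j)\le F(x^j)-\Gamma't_j\|g_j\|^2$,

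(b) $F(x^j-tg_j)\ge F(x^j)$ *for all* $t\ge t_j/\theta$,

(c) $\|v^j\|_\infty<r$ *for all $j$, and* $x^j\to(0,\,s^1-MN\tau)$.

**Proof:** 1) Choose a rational $E\ge1$ with $E\omega_I\ge4b_I$ for all $I$. Then choose $N$ such that all $N_I:=N\omega_I$ are even integers and
$$N_I\ge4/\theta,\qquad N\mu\ge4E/\theta,\qquad N\delta\ge|c| \tag{4}$$
for every instruction $I$ and every coefficient $c$ of a potential.

Regard the states as nodes of a graph. Replace each instruction $I$ by a path of $N_I$ edges from its source to its target, through new nodes. Assign to the nodes pairwise distinct rational unit vectors in $\mathbb R^2$ with non-negative coordinates. Let $a_q$ be the vector of the state $q$, and let $a_{I,0},\dots,a_{I,N_I}$ be the vectors along the path of $I$.

Write $z=(z_0,z_1)\in\mathbb R^2\times\mathbb R^2$, and read the indices of $z$ modulo $2$. For $0\le l<N_I$ put
$$h_{I,l}(z,Y)=\Big(K+\frac{b_{I,l}}K\Big)a_{I,l}^\top z_l-K\lambda_{I,l}\,a_{I,l+1}^\top z_{l+1}+\frac EK\|z_{l+1}\|_1+H_I(Y). \tag{5}$$
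Here $b_{I,l}=Nb_I$ for $l=0$ and $b_{I,l}=0$ otherwise, while $\lambda_{I,l}=\lambda_I$ for $l=N_I-1$ and $\lambda_{I,l}=1$ otherwise. The function $h=\max_{I,l}h_{I,l}$ is rational polyhedral.

The integer $K$ will be chosen large. Implied constants below may depend on the machine, $\theta$, $E$ and $N$, but not on $K$ or on the configuration.

2) We say that $(z,Y)$ *represents* $(q,t,y)$ if
$$Y=Ny,\qquad z_0=Kt\,a_q+\xi_0/K,\qquad z_1=\xi_1/K,\qquad \|(\xi_0,\xi_1)\|_\infty\le Et/\theta .$$
Let $Z$ be the interior of the set of $z$ allowed here for $q=q_{\rm in}$ and $t=1$.

Suppose $(z,Y)$ represents a configuration $(q,t,y)$ at which $I$ wins. Perform steps $l=0,\dots,N_I-1$ of stepsize $t$, using an arbitrary subgradient of $h_{I,l}$ in step $l$. We claim that the final point represents the outcome of an execution of $I$.

By (5), before step $l$ we have
$$z_l=Kt\,a_{I,l}+\xi_l/K,\qquad z_{l+1}=\xi_{l+1}/K, \tag{6}$$
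where the error terms, also indexed modulo $2$, are updated in step $l$ by
$$\xi_l\mapsto\xi_l-t\,b_{I,l}\,a_{I,l},\qquad \xi_{l+1}\mapsto\xi_{l+1}-Et\,\zeta,\quad \zeta\in\partial\|\cdot\|_1(\xi_{l+1}).$$
After the last step, (6) holds with $l=N_I$ and with $\lambda_It$ in place of $t$.

We use an elementary fact. Apply $n$ steps $\chi\mapsto\chi-\Delta\zeta$, with $\zeta\in\partial|\cdot|(\chi)$ and $\Delta>0$, to a real number $\chi$. The result is $\chi-n\Delta\operatorname{sign}\chi$ if $|\chi|\ge n\Delta$, and it lies in $[-\Delta,\Delta]$ otherwise.

Linear terms of $H_I$ change $Y/N$ exactly as an execution prescribes. By this fact and (4), a term $c|y_i|$ does so with an error of at most $ct/N\le\delta t$.

Each coordinate of $\xi_0$ and $\xi_1$ undergoes $N_I/2$ such steps with $\Delta=Et$. Its only other change occurs in step $0$ and concerns $\xi_0$, so it precedes them. Before these steps the coordinate has modulus at most
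$$Et/\theta+Nb_It\le\tfrac12N_IEt.$$
It therefore ends with modulus at most $Et\le E\lambda_It/\theta$. This proves the claim. We also see that $\xi_0,\xi_1$ and $Y-Ny$ are $O(t)$ during all these steps.

3) We show that for large $K$, the function $h_{I,l}$ is the only one attaining the maximum $h$ before step $l$. By $(W_2)$ we have $H_J(Y)\le H_I(Y)+O(t)$ for all $J$. Substituting (6) into (5) gives
$$h_{J,i}=K^2t\,a_{J,i}^\top a_{I,l}+H_J(Y)+O(t)\qquad\text{if } i\equiv l \pmod 2.$$
For the other parity, $a_{J,i+1}^\top a_{I,l}\ge0$ gives $h_{J,i}\le H_J(Y)+O(t)$.

The finitely many unit vectors are distinct. For large $K$, it follows that $h_{I,l}$ exceeds every $h_{J,i}$ whose edge starts at another node. This settles the case $l>0$.

For $l=0$ it remains to consider instructions $J\ne I$ with source $q$. Here $(W_1)$ and (4) give, for large $K$,
$$\begin{aligned}h_{I,0}-h_{J,0}&=N\big(b_It+H_I(y)-b_Jt-H_J(y)\big)-(a_{I,1}-a_{J,1})^\top\xi_1+O(t/K^2)\\&\ge(4-2\sqrt2)\,Et/\theta-O(t/K^2)>0 .\end{aligned}$$

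4) Next we penalize steps which are too long. Let $\Sigma_i$ be the sum of the two coordinates of $z_i$, put $\kappa=\theta(1-\theta)/2$, and define
$$\pi(z)=\max\{0,\,-\Sigma_0-\kappa\Sigma_1,\,-\Sigma_1-\kappa\Sigma_0\}.$$
The coordinates of each of our unit vectors add up to a number in $[1,\sqrt2]$. At the point (6) we thus have $\Sigma_l\ge Kt-O(t/K)$ and $\Sigma_{l+1}=O(t/K)$. So $\pi$ vanishes near this point if $K$ is large.

If step $l$ is made with stepsize $t/\theta$ instead, it leads to
$$z_l=-K(\theta^{-1}-1)t\,a_{I,l}+O(t/K),\qquad z_{l+1}=K\lambda_{I,l}\theta^{-1}t\,a_{I,l+1}+O(t/K).$$
Since $\lambda_{I,l}\le\theta^{-1}$, at this trial point we have
$$\pi\ge Kt\,\frac{1-\theta}\theta\Big(1-\frac1{\sqrt2}\Big)-O(t/K)\ge t \tag{7}$$
for large $K$. We now fix $K$.

5) Let $G$ be a rational Lipschitz constant of $h$. Choose a rational $M>0$ with $M^2-G^2\ge\Gamma'(M^2+G^2)$, and put
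$$R=(M^2+G^2)/\theta,\qquad F_0=h+R\pi .$$
By parts 3) and 4), at the point (6) we have $\partial F=\partial h_{I,l}\times\{M\}$. By induction, the sequence $x^j$ therefore follows the itinerary in the way described in part 2).

The $v$-component of $g_j$ has norm at most $G$, and $\pi$ vanishes at $x^j$ and $x^{j+1}$. Hence
$$F(x^j)-F(x^{j+1})\ge t_j(M^2-G^2)\ge\Gamma't_j\|g_j\|^2,$$
which is (a). By (7),
$$F(x^j-\theta^{-1}t_jg_j)-F(x^j)\ge-\theta^{-1}t_j(M^2+G^2)+Rt_j=0,$$
and convexity gives (b).

Finally, $\sum_jt_j=N\tau$ and $t_j\le1$. The $z$-component of $x^j$ is $O(Kt_j)$, and its $Y$-component is within $O(t_j)$ of $N$ times the current register contents. Definition 3 now gives (c), with $r$ independent of the starting point. □

## 7 Limit values

**Theorem 1.** *There exist a coercive rational polyhedral function $f:\mathbb R^{10}\times\mathbb R\to\mathbb R$ with $\min f=0$, positive rationals $M,c_0,c_1$, and boxes $X_e\subset\mathbb R^{10}$ computable from $e$, such that the following holds for every choice of the safeguards. For a starting point $x^1=(v^1,s^1)$ with $v^1\in X_e$ and $s^1\ge0$, put*
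$$\alpha=Ms^1-c_0-c_1\beta_e .$$

1. *If $\alpha\ge0$, then algorithm 1 converges to $x^*=(0,\alpha/M)$, and $f(x^*)=\alpha$. The stepsizes $t_j$ depend only on $e$, and $s^{j+1}=s^j-Mt_j$.*
2. *If $\alpha<0$ and $\gamma<\theta$, then algorithm 1 reaches a minimizer in finitely many steps.*

*Moreover, the values $f(x^*)$ obtained from starting points in $\mathbb Q^{11}$ are exactly the non-negative upper semicomputable reals.*

**Proof:** 1) Apply Proposition 3 to the machine of Proposition 2, with $\Gamma'=\max\{\Gamma,\gamma/\theta\}$ if $\gamma<\theta$, and $\Gamma'=\Gamma$ otherwise. Put
$$X_e=Z\times ND_e,\qquad c_0=M^2N\tau_0,\qquad c_1=M^2NC.$$
Choose a rational $r'>0$ such that $F(v,s)>0$ and $\|v\|_\infty\le r$ imply $s>M-r'$. Define
$$f(v,s)=\max\{0,\;F(v,s),\;\|v\|_\infty-r,\;-s-r'\}. \tag{8}$$
This function is rational polyhedral, has bounded sublevel sets, and satisfies $f\ge0=f(0)$.

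Let $x^j$, $t_j$ be the sequences of Proposition 3, where $g_j$ is the subgradient of $F$ of least norm. By (a) and (c), $x^j\to(0,\alpha/M)$, and $F(x^j)$ decreases strictly to $\alpha$.

Whenever $F(x^j)>0$, the last two entries in (8) are negative on the segment $[x^j,x^{j+1}]$, because of (c) and $t_j\le1$. In that case $f=F$ near $x^j$, and $f=\max\{0,F\}$ on the segment.

2) We claim that algorithm 1 makes the step from $x^j$ to $x^{j+1}$ as long as $F(x^{j+1})>0$. Assume inductively that it has reached $x^j$ with $t_j^\sharp\ge t_j$, which is true for $j=1$. Both numbers are powers of $\theta$.

By (b) and $f\ge F$, all trial stepsizes larger than $t_j$ are rejected. By (a), $t_j$ is accepted with $\rho_j(t_j)\ge\Gamma$. Therefore
$$t^\sharp_{j+1}\ge\min\{t_j/\theta,1\}\ge t_{j+1},$$
which completes the induction. If $\alpha\ge0$, then $F(x^j)>0$ for all $j$, and statement 1 follows.

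3) Let $\alpha<0$ and $\gamma<\theta$. If $F(x^1)\le0$, then $f(x^1)=0$. Otherwise let $j$ be the first index with $F(x^{j+1})\le0$. The algorithm reaches $x^j$ and accepts some $t\le t_j$ there. If $t=t_j$, it arrives at a minimizer.

If $t<t_j$, then the stepsize $t/\theta\le t_j$ was rejected. By (a) and convexity,
$$F(x^j-t'g_j)\le F(x^j)-\Gamma't'\|g_j\|^2\qquad\text{for }0\le t'\le t_j .$$
So the rejection was caused by the entry $0$ in (8). This means
$$F(x^j)<\gamma\theta^{-1}t\|g_j\|^2\le\Gamma't\|g_j\|^2.$$
Hence $F(x^j-tg_j)<0$, and the accepted point is again a minimizer. This proves statement 2.

4) By Proposition 1, every limit value from a rational starting point is non-negative and upper semicomputable. Conversely, let $\alpha\ge0$ be upper semicomputable, and choose a rational $\alpha'\in[\alpha,\alpha+c_1]$. Then $(\alpha'-\alpha)/c_1=\beta_e$ for some $e$. Start at the center of $X_e$ with $s^1=(c_0+\alpha')/M$. Statement 1 gives $f(x^*)=\alpha$. □

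## 8 Consequences and comments

Throughout this section $f$ is the function of Theorem 1. Recall that a set is $\Pi^0_2$ if it is defined by a condition $\forall i\,\exists j\,P$ with $P$ decidable. It is $\Pi^0_2$-complete if, in addition, every $\Pi^0_2$ set reduces to it by a computable map.

**Corollary 1.** *The set of $x^1\in\mathbb Q^{11}$ from which algorithm 1 converges to a critical point of $f$ is $\Pi^0_2$-complete. In particular, neither this set nor its complement is recursively enumerable.*

**Proof:** By convexity, the limit is critical if and only if for every $i$ there is $j$ with $f(x^j)<2^{-i}$. So the set is $\Pi^0_2$.

Whether a given recursively enumerable set $W$ is infinite is a $\Pi^0_2$-complete problem [11]. Let machine $e$ enumerate $W$ and print $1-2^{-i}$ once it has found $i$ distinct elements. Start at the center of $X_e$ with $s^1=(c_0+c_1)/M$. Then $f(x^*)=c_1(1-\beta_e)$, which vanishes if and only if $W$ is infinite. □

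The Kurdyka-Łojasiewicz inequality is commonly used to derive rates of convergence. Our $f$ satisfies it with a linear desingularizing function, and yet no computable rate holds.

**Corollary 2.** *There is a non-empty open set of starting points for each of which $\|x^j-x^*\|=O(\varepsilon_j)$ fails for every computable sequence of positive rationals $\varepsilon_j\to0$. For the rational starting points in this set, $x^*$ is not computable.*

**Proof:** Choose a non-computable $\beta_e$, and take $v^1\in X_e$, $s^1>(c_0+c_1)/M$. The second assertion follows from the formula for $x^*$.

The sequence $t_j$ is the same for all these starting points, and it is computable because some of them are rational. We have $\|x^j-x^*\|\ge M\sum_{i\ge j}t_i$. A bound $O(\varepsilon_j)$ would thus allow us to compute $\sum_it_i=(c_0+c_1\beta_e)/M^2$ to any precision, a contradiction. □

Choosing the starting point at random does not remove the phenomenon.

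**Corollary 3.** *Suppose $\gamma<\theta$. For every lower semicomputable $\beta\in[0,1]$, for instance $\beta=\Omega$, there is a box in $\mathbb R^{11}$ such that algorithm 1, started uniformly at random in this box, converges to a minimizer of $f$ with probability exactly $\beta$.*

**Proof:** Write $\beta=\beta_e$, and take the box $X_e\times\big(c_0/M,(c_0+c_1)/M\big)$. By Theorem 1, the limit is a minimizer if and only if $Ms^1\le c_0+c_1\beta_e$. □

**Remark 1.** Let machine $e$ print $1$ if a given computation halts, and nothing otherwise. In the box of Corollary 3, the method then succeeds either from every point or from none. Which case occurs is undecidable.

**Remark 2.** Inside $\mathscr S$ the picture is quite different. Consider a coercive function in $\mathscr S$ which is semi-algebraic over $\mathbb Q$. By [10, Theorem 2], every limit value is a Clarke critical value. There are only finitely many of these [5]. They form a set which is semi-algebraic over $\mathbb Q$, so they are algebraic numbers.

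**Remark 3.** Proposition 3 allows arbitrary subgradients. Statement 1 of Theorem 1 therefore also holds when steps are found by the cutting plane procedure of [10, Algorithm 1], with the euclidean norm and the backtracking factor $\theta$. Indeed, its trial points have the form $x-tg$ with $g\in\partial f(x)$, its predicted decrease is $t\|g\|^2$, and it terminates by [10, Theorem 1].

## 9 Exact linesearch

The classical counterexamples use exact linesearch. Here $g_j$ is again the subgradient of least norm, but $t_j$ is the smallest minimizer of the objective along the ray $x^j-tg_j$, $t\ge0$. Two more variables suffice to cover this method.

**Theorem 2.** *There is a coercive rational polyhedral function $\hat f$ on $\mathbb R^{13}$ with $\min\hat f=0$ for which the values $\lim_j\hat f(x^j)$, obtained by exact linesearch from rational starting points, are exactly the non-negative upper semicomputable reals. The set of rational starting points with $\lim_j\hat f(x^j)=0$ is $\Pi^0_2$-complete.*

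**Proof:** 1) We modify the proof of Proposition 3. Add two scalar variables $d_0,d_1$, indexed modulo $2$, and replace $h_{I,l}$ and $\pi$ by
$$\hat h_{I,l}=h_{I,l}+d_l-\lambda_{I,l}\,d_{l+1},\qquad \hat\pi=\max\{0,-d_0,-d_1\}.$$
Start with $(d_0,d_1)=(1,0)$. Along the steps of part 2) of that proof, we then have $d_l=t$ and $d_{l+1}=0$ before step $l$.

The new terms in all the $\hat h_{J,i}$ are $O(t)$. For $l=0$ they have the same value $t$ in all the $\hat h_{J,0}$. Hence part 3) remains valid. Put $\hat h=\max\hat h_{I,l}$, define $G,M,R$ from $\hat h$ as in part 5), and let $\hat F=Ms+\hat h+R\hat\pi$.

2) Let $\mathbf e$ be the coordinate vector of $d_{l+1}$. Before step $l$ we have
$$\partial\hat F=\big(\partial\hat h_{I,l}-[0,R]\,\mathbf e\big)\times\{M\}.$$
Every element of $\partial\hat h_{I,l}$ has the $\mathbf e$-component $-\lambda_{I,l}<0$. So the subgradient $g$ of least norm lies in $\partial\hat h_{I,l}\times\{M\}$.

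Along the ray $x-t'g$ we have $\hat\pi=[t'-t]_+$. The slope of $\hat F$ along this ray is therefore at most $G^2-M^2<0$ for $t'<t$, and at least $R-M^2-G^2>0$ for $t'>t$. Thus $t$ is its unique minimizer. Exact linesearch for $\hat F$ consequently follows the itinerary, and (c) holds with $d_0,d_1$ included in $v$.

3) Define $\hat f$ from $\hat F$ by (8), and $c_0,c_1,\alpha$ as in Theorem 1. If $\alpha\ge0$, then $\hat f=\hat F$ near all iterates. Since $\hat f\ge\hat F$ everywhere, exact linesearch for $\hat f$ produces the same iterates, and $\hat f(x^j)\to\alpha$.

From any rational starting point, exact linesearch on a rational polyhedral function produces computable rational iterates with non-increasing values. The two assertions now follow as in part 4) of the proof of Theorem 1 and in Corollary 1. □

## 10 Conclusion

Without a strict standard model, convergence of steepest descent gives no effective control over its limit. Already for one convex polyhedral function, the limit value can be any upper semicomputable number above the minimum, and criticality of the limit is undecidable.

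The construction of Theorem 1 tolerates perturbations of the starting point. It does rely on exact arithmetic, the euclidean norm and a fixed backtracking factor, and we have not tried to minimize the dimension or the number of affine pieces. We do not know the smallest dimension in which undecidability occurs, or whether it persists when the backtracking factor may vary arbitrarily in an interval.
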